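# The Price of Sharing Scenarios: Rational Exponents and Undecidability in Contextual Two-Stage Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared-support model for contextual stochastic optimization stores one set of scenarios and lets only their probabilities depend on the context. We ask how many such scenarios a given two-stage linear program needs to reach accuracy $\varepsilon$. When accuracy is the distance to the optimal decision, the number is $\varepsilon^{-\alpha}$ up to logarithmic factors. The exponent $\alpha$ is rational, we give a finite formula for it, and every nonnegative rational occurs. The same formula governs excess risk when optimal decisions are unique. With ties, the number needed for small excess risk can equal the extremal function of any sum–difference problem, up to constant factors. The arithmetic Kakeya conjecture is therefore equivalent to a statement about an explicit family of linear programs. Moreover, no algorithm can decide whether the number is $\varepsilon^{-1+o(1)}$, even when the context is two-dimensional and determines the uncertain parameter.

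## 1. Introduction

A planner who solves a stochastic program every day can respond to new information by generating fresh scenarios or by reweighting stored ones. A retailer, for instance, may store a few demand patterns and shift probability among them when a promotion is announced. Reweighting leaves the constraints of the program unchanged, and only a probability vector has to be predicted. Its usefulness depends on how many scenarios must be stored.

You et al. (2026) build their KKT Atlas on this idea. Each region of the context space, called a chart, has a shared support, and a decoder keeps the generated scenarios inside the uncertainty set. They show that $d^\star+1$ scenarios suffice when the scenario gradient is approximately affine in $d^\star$ features and a suitable enclosing simplex can be decoded. They also compare shared supports experimentally with a network that generates scenarios for each context. Their analysis requires differentiable losses, and they leave nonsmooth losses for future work.

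Two-stage linear programs are the basic nonsmooth case. Their scenario gradients are piecewise constant, and optimal decisions often sit at kinks created by particular scenarios. We study the following question: *for a given two-stage linear program, how fast does the smallest adequate shared support grow as the required error decreases?*

**Contributions.**

(i) *We determine the growth rate for decision error on every instance.* The smallest support has size $\varepsilon^{-\alpha}$ up to logarithmic factors, where $\alpha$ is a rational number computable from the data. Every nonnegative rational occurs. The same exponent applies to excess risk when optimal decisions are unique.

(ii) *We show that excess risk leads to sum–difference problems.* For every such problem we construct a program whose smallest support matches its extremal function up to constant factors. A program with $k+2$ first-stage variables encodes the smallest set of integers that contains a $k$-term progression of each difference up to $1/\varepsilon$.

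(iii) *We prove that the growth rate for excess risk is undecidable.* Consequently, no effective formula like the one in (i) covers all instances with ties.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 constructs a support and defines $\alpha$. Section 5 presents the theorems, and Section 6 describes their limits. The longer proofs are in the e-companion.

## 2. Related Literature

We first discuss scenario models and then the combinatorial work behind our reductions.

### 2.1. Scenario generation and reduction

Qi et al. (2026) learn context-dependent probabilities on a prescribed support, and You et al. (2026) also learn the support. Islip et al. (2026) instead generate scenarios for each context. Homem-de-Mello et al. (2026) show that one context-dependent scenario can reproduce an optimal decision for a class of fixed-recourse problems. Our hard instances also need only one scenario per context, so their difficulty comes entirely from sharing.

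Quantizing a $d_\xi$-dimensional distribution takes on the order of $\varepsilon^{-d_\xi}$ points (see Pflug and Pichler 2026). Problem-based methods use the loss to choose scenarios for one distribution (Henrion and Römisch 2022, Bertsimas and Mundru 2023). Hanneke et al. (2025) study small subsets of a data set that preserve its minimizer. In contrast, we require one support for a continuum of distributions and seek its optimal size on each instance. Our proof uses the chamber decomposition of a polytope projection (Billera and Sturmfels 1992), which Forcier et al. (2024) apply to the exact quantization of random costs.

### 2.2. Sum–difference problems and undecidability

Sum–difference problems ask how small several linear images of a set can be when another image is large (Katz and Tao 1999). Green and Ruzsa (2019) give equivalent forms of the central conjecture. We borrow their use of base expansions and prove no new bound on that conjecture.

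Kühne and Yashfe (2022) and Yashfe (2025) use the word problem to prove undecidability of approximate matroid representation. The idea of applying Kharlampovich's solvable group to an approximate representation problem comes from Kühne and Yashfe. Two recent preprints prove undecidability of linear information or rank inequalities (arXiv:2612.24918, arXiv:2612.33121). These results concern arbitrary random variables or subspaces. Here the forms are prescribed integer matrices, and a small support only bounds their images from above. We give a direct reduction for this setting. It follows Gowers (1998) in using the Balog–Szemerédi–Gowers theorem to extract an approximate homomorphism. We know of no earlier link between these subjects and scenario generation.

## 3. Problem Setting and Preliminaries

Norms and distances are in $\ell_\infty$ unless marked otherwise. We write $[a]_+=\max\{a,0\}$ and $\mathbb Z_N=\mathbb Z/N\mathbb Z$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the instance but not on $\varepsilon$ or $N$.

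### 3.1. Contextual two-stage linear program

The decision set $\mathcal Z\subset\mathbb R^d$, uncertainty set $\Xi\subset\mathbb R^{d_\xi}$, and context set $\mathcal X$ are nonempty rational polytopes. The operational loss is

$$
\ell(z,\xi)=\max_{i\in I}\{g_i^\top z+h_i^\top\xi+b_i\}, \tag{1}
$$

with finitely many rational pieces. By duality, this covers every two-stage linear program whose right-hand side is affine in $\xi$, whose other data are fixed, and whose value is finite on $\mathcal Z\times\Xi$. Conversely, (1) is the value of such a program with one recourse variable.

Following You et al. (2026), we regularize the downstream problem. For rational $\eta>0$ and $z_0\in\mathcal Z$, let

$$
z(P):=\arg\min_{z\in\mathcal Z}\Big\{\mathbb E_P[\ell(z,\xi)]+\frac\eta2\|z-z_0\|_2^2\Big\}.
$$

The conditional distribution $P_x$ puts fixed rational weights $q_l$ on finitely many atoms $\xi_l(x)\in\Xi$. Each atom is a continuous, rational, piecewise affine function of $x$. Examples include linear regression with finitely many residuals and ReLU scenario generators with fixed probabilities. An *instance* consists of all these data.

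We write $z^\star(x):=z(P_x)$ for the population decision, $\mathcal D:=z^\star(\mathcal X)$ for the set of these decisions, and $R_0(z;x):=\mathbb E_{P_x}[\ell(z,\xi)]$ for operational risk.

### 3.2. Shared supports

For a finite set $A$, let $\mathcal S(A):=\{z(P):P\text{ is supported on }A\}$.

**Definition 1 (Support sizes).** The number $K^{\rm dec}(\varepsilon)$ is the least size of a set $A\subset\Xi$ such that, for every $x\in\mathcal X$, some $z\in\mathcal S(A)$ satisfies $\|z-z^\star(x)\|\le\varepsilon$. The number $K^{\rm risk}(\varepsilon)$ is defined in the same way with the requirement $R_0(z;x)\le R_0(z^\star(x);x)+\varepsilon$.

Scenarios may lie anywhere in $\Xi$, and probabilities may depend arbitrarily on $x$. A lower bound on these numbers therefore bounds the total number of scenarios across the charts of any Atlas model with that accuracy.

**Example 1 (Fixed total demand).** Let $d\ge2$, $\mathcal Z=[0,2]^d$, $z_0=0$, and

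$$
\ell(z,\xi)=\sum_{j=1}^d\big([z_j-\xi_j]_++c^u[\xi_j-z_j]_+\big),\qquad c^u>d-1+2d\eta .
$$

Take $\Xi=\mathcal X=\{\xi\ge0:\mathbf 1^\top\xi=1\}$, and let $P_x$ be the point mass at $x$. Then $z^\star(x)=x$.

Suppose that $z\in\mathcal S(A)$ is within $\varepsilon<1$ of $x$. Some $\xi\in A$ satisfies $\xi\le z$, since otherwise $\mathbf 1$ is a descent direction. Equal totals then give $\|\xi-x\|\le d\varepsilon$. An $\varepsilon$-net of $\Xi$ also suffices, so $K^{\rm dec}(\varepsilon)\asymp\varepsilon^{-(d-1)}$.

If scenarios may leave $\Xi$, the $d+1$ points $0,2e_1,\dots,2e_d$ attain every $z\in\mathcal Z$ exactly: give $2e_j$ probability $(1+\eta z_j)/(1+c^u)$. Thus requiring scenarios to have the correct total demand raises the support size from at most $d+1$ to order $\varepsilon^{-(d-1)}$.

A similar escape exists whenever the whole right-hand side can be chosen freely.

**Proposition 1 (Unrestricted scenarios).** *Let $\ell(z,\xi)=c_0^\top z+\max_{\pi\in\Pi}\pi^\top(\xi-Tz)$, where $\Pi$ is a polytope and $c_0\in\operatorname{int}T^\top\Pi$. Some $A\subset\mathbb R^{d_\xi}$ with $|A|\le2d$ satisfies $\mathcal S(A)=\mathcal Z$ for all small $\eta$.*

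*Proof.* By Steinitz's theorem, an interior point of a convex hull in $\mathbb R^d$ is interior to the hull of at most $2d$ of its generators. Hence at most $2d$ vertices $\pi$ give slopes $c_0-T^\top\pi$ whose hull contains a ball about $0$. For each of them, choose $\xi$ so deep in its normal cone that $\pi$ is the maximizer throughout $\mathcal Z$. For small $\eta$ and any $z\in\mathcal Z$, some mixture of these affine losses has slope $-\eta(z-z_0)$. ∎

From now on, scenarios must lie in $\Xi$.

### 3.3. Active pieces and optimality

Let $C_i$ be the polytope of pairs in $\mathcal Z\times\Xi$ at which piece $i$ attains the maximum in (1). Discard pieces with $C_i=\emptyset$. For nonempty $J\subset I$, define

$$
E_J:=\{z\in\mathcal Z:0\in\operatorname{conv}\{g_i:i\in J\}+\eta(z-z_0)+N_{\mathcal Z}(z)\},
$$

where $N_{\mathcal Z}$ is the normal cone. The subdifferential of $\ell(\cdot,\xi)$ is the hull of its active slopes. The optimality condition therefore gives

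$$
z\in\mathcal S(A)\iff
\text{for some }J,\ z\in E_J\text{ and each }i\in J\text{ has }\xi_i\in A\text{ with }(z,\xi_i)\in C_i. \tag{2}
$$

The sets $E_J$ and $\mathcal D$ are computable finite unions of rational polytopes (Lemma EC.1).

## 4. Construction of the Shared Support

We relax (2) to a hitting problem, group its targets by scale, and count the scenarios that each group needs.

### 4.1. Hitting sets

For a decision and a tolerance $\omega=(z,\delta)\in\mathcal D\times[0,1]$, put

$$
U_i(\omega):=\{\xi\in\mathbb R^{d_\xi}:\operatorname{dist}((z,\xi),C_i)\le\delta\}.
$$

A set $A\subset\mathbb R^{d_\xi}$ *serves* $\omega$ if, for some $J$, we have $\operatorname{dist}(z,E_J)\le\delta$ and $A$ meets $U_i(\omega)$ for all $i\in J$. A set that serves $(z',\delta')$ also serves $(z,\delta)$ when $\delta\ge\delta'+\|z-z'\|$.

### 4.2. Simplices and scale classes

Lemma EC.4 partitions $\mathcal D\times[0,1]$ into the relative interiors of finitely many rational simplices $\sigma=\operatorname{conv}\{v_0,\dots,v_n\}$, where $n\le d+1$. They have two properties.

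(a) Each condition $\operatorname{dist}(z,E_J)\le\delta$ or $U_i(\omega)\ne\emptyset$ holds either on all of $\sigma$ or nowhere in its relative interior.

(b) If $U_i$ is nonempty on $\sigma$, then $U_i(\sum_a\lambda_av_a)=\sum_a\lambda_aU_i(v_a)$ for all positive barycentric coordinates $\lambda$.

Let $\mathcal J_\sigma$ contain the sets $J$ for which $\operatorname{dist}(z,E_J)\le\delta$ and $U_i\ne\emptyset$, $i\in J$, hold on $\sigma$. It is nonempty by (2), applied to the atoms of $P_x$. Discard simplices on which $\delta$ vanishes identically. List each remaining simplex once for every choice of root vertex $v_0$.

For a rooted simplex, set $\beta=1/(2n+2)$ and $\omega(\lambda)=v_0+\sum_{a=1}^n\lambda_a(v_a-v_0)$. Call $t\in(0,1]^n$ *admissible* if $(1+\beta)\sum_at_a\le1-\beta$. Its *scale class* is

$$
\Lambda(t):=\prod_{a=1}^n[t_a,(1+\beta)t_a].
$$

### 4.3. The exponent

Fix $i$ with $U_i\ne\emptyset$ on $\sigma$. Choose a rational point $u_a$ in the relative interior of each $U_i(v_a)$. Let $B_a$ be the sum of the segments $[-y,y]$ over a rational basis of the span of $U_i(v_a)-u_a$. Define

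$$
Z_i(t):=B_0+\sum_{a=1}^nt_aB_a,\qquad
Y_i(t):=\sum_{a=1}^nt_a[-1,1](u_a-u_0),\qquad
n_i(t):=\frac{\operatorname{vol}(Y_i(t)+Z_i(t))}{\operatorname{vol}Z_i(t)}.
$$

Within a class, $Z_i(t)$ describes the shape of the set to be hit, and $Y_i(t)$ describes how far that set moves.

Both volumes are zonotope volumes, hence sums of absolute determinants. They are therefore polynomials in $t$ with nonnegative coefficients. For such a polynomial $f$, let $\operatorname{ord}_\tau f$ be the minimum of $k^\top\tau$ over its monomials $t^k$. Set

$$
\nu_{\sigma,i}(\tau):=\operatorname{ord}_\tau\operatorname{vol}Z_i-\operatorname{ord}_\tau\operatorname{vol}(Y_i+Z_i),
$$

$$
\alpha:=\max_{\text{rooted }\sigma}\ \max_{\tau\in[0,1]^n}\ \min_{J\in\mathcal J_\sigma}\ \max_{i\in J}\ \nu_{\sigma,i}(\tau). \tag{3}
$$

To build a support, visit each rooted simplex and each admissible $t$ whose entries are integer powers of $1+\beta$ in $[\varepsilon/2,1]$. Choose $J\in\mathcal J_\sigma$ to minimize $\max_{i\in J}n_i(t)$. For each $i\in J$, add the $O(n_i(t))$ points supplied by Lemma EC.5. Finally, move every point to a nearest point of $\Xi$.

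## 5. Theoretical Guarantees

Section 5.1 shows that this construction is optimal up to logarithms. Sections 5.2 and 5.3 treat operational risk in the presence of ties.

### 5.1. Decision error

**Theorem 1 (Optimal support size).** *For every instance, the number $\alpha$ in (3) is rational and computable. For all small $\varepsilon$,*

$$
c\,\varepsilon^{-\alpha}\le K^{\rm dec}(\varepsilon)\le C\,\varepsilon^{-\alpha}\log^{d+1}(1/\varepsilon). \tag{4}
$$

*Proof.* See Section EC.1.3. ∎

The proof uses the conditional distributions only through $\mathcal D$. It also applies when $\mathcal D$ is the set of decisions induced by *all* distributions on $\Xi$, which is again a finite union of rational polytopes. In that case it gives the optimal size of a support chosen without any data.

**Corollary 1 (Risk without ties).** *If $z^\star(x)$ is the only minimizer of $R_0(\cdot;x)$ on $\mathcal Z$ for every $x$, then (4) also holds for $K^{\rm risk}$.*

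The exponent need not be a dimension. The decision can be reached through several alternative sets of pieces, and the worst context balances their costs.

**Theorem 2 (Possible exponents).** *Every nonnegative rational number equals $\alpha$ for some instance.*

*Proof.* See Section EC.1.4. ∎

### 5.2. Operational risk

When a context has many optimal decisions, the choices at different contexts can be coordinated so that they reuse the same kinks. The following definition describes this coordination problem.

**Definition 2 (Sum–difference function).** A *system* $L$ consists of integer matrices $L_1,\dots,L_r$ with $n$ columns and no common nonzero real null vector, together with the projection $L_0$ onto the first $m\le n$ coordinates. Define

$$
F_L(N):=\min\Big\{\max_{1\le j\le r}|L_j(G)|:\ G\subset\mathbb Z_N^n,\ L_0(G)=\mathbb Z_N^m\Big\}.
$$

**Theorem 3 (Realization of sum–difference problems).** *From any system $L$ one can compute an instance with $d=n+r$ and $\mathcal X=[0,1]^m$ such that*

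$$
K^{\rm risk}(1/N)\asymp F_L(N)\qquad(N\ge3).
$$

*The sets $\mathcal Z$ and $\Xi$ are boxes, $P_x$ is a point mass depending affinely on $x$, and $z^\star(x)$ minimizes $R_0(\cdot;x)$.*

*Proof.* See Section EC.1.5. ∎

The proof also covers excess risk averaged over a uniform context, with a loss of $\log N$ in the lower bound.

Let $F_k(N)$ be the least size of a set of integers that contains a $k$-term progression of each difference $1,\dots,N$. The arithmetic Kakeya conjecture asserts that $\lim_{k\to\infty}\lim_{N\to\infty}\log F_k(N)/\log N=1$ (Green and Ruzsa 2019, Conjecture 1).

**Corollary 2 (Arithmetic Kakeya).** *For each $k\ge2$ there is an explicit instance with a scalar context, $k+2$ decision variables, and $K^{\rm risk}(1/N)\asymp F_k(N)$. The arithmetic Kakeya conjecture holds if and only if the risk exponents of these instances tend to $1$.*

### 5.3. Undecidability

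**Theorem 4 (Undecidability of the risk exponent).** *No algorithm distinguishes the following two cases, even when one of them is promised to hold:*

(i) $K^{\rm risk}(\varepsilon)=\varepsilon^{-1+o(1)}$ *as* $\varepsilon\to0$;

(ii) *for some $c>0$, $K^{\rm risk}(\varepsilon)\ge\varepsilon^{-1-c}$ for all small $\varepsilon$.*

*This remains true for the instances of Theorem 3 with $\mathcal X=[0,1]^2$.*

*Proof.* See Sections EC.1.6 and EC.1.7. ∎

## 6. Conclusion

For a two-stage linear program, the number of shared scenarios needed to track the optimal decision has a computable rational exponent. When only the risk matters and ties are allowed, the exponent can encode the arithmetic Kakeya problem, and whether it equals one is undecidable. Example 1 and Proposition 1 also bear on model design: a decoder that enforces realistic scenarios can turn a bounded support into one that grows polynomially in $1/\varepsilon$.

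Our upper bounds allow arbitrary probability maps and do not address learning them. We claim no polynomial running time for evaluating (3). The undecidable instances have growing decision dimension, and Theorem 4 does not exclude approximating their exponents. The exact logarithmic factor in (4), and undecidability in fixed dimension, remain open.

## References

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Oper. Res.* 71(4):1343–1361.

Billera LJ, Sturmfels B (1992) Fiber polytopes. *Ann. of Math.* 135(3):527–549.

*Diophantus strikes back: Undecidability of bag containment* (2026). arXiv:2612.33121.

Forcier M, Gaubert S, Leclère V (2024) Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.* 34(1).

Gowers WT (1998) A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geom. Funct. Anal.* 8:529–551.

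Green B, Ruzsa IZ (2019) On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.* 78:135–151.

Hanneke S, Moran S, Shlimovich A, Yehudayoff A (2025) Data selection for ERMs. arXiv:2504.14572.

Henrion R, Römisch W (2022) Problem-based optimal scenario generation and reduction in stochastic programming. *Math. Programming* 191(1):183–205.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49:263–265.

Homem-de-Mello T, Valencia J, Lagos F, Lagos G (2026) Forecasting outside the box: Application-driven optimal pointwise forecasts for a class of two-stage stochastic programs. *Math. Programming*.

Islip D, Kwon RH, Bae S, Kim WC (2026) Contextual scenario generation for two-stage stochastic programming. *Comput. Optim. Appl.*

Katz NH, Tao T (1999) Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6:625–630.

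Kharlampovich OG (1981) A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR Ser. Mat.* 45(4):852–873.

Kühne L, Yashfe G (2022) On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763.

Qi M, Grigas P, Shen ZJM (2026) Integrated conditional estimation-optimization. *Oper. Res.* 74(3):1604–1625.

Tao T, Vu V (2006) *Additive Combinatorics* (Cambridge University Press).

*Undecidability of bag query containment and unconditional linear information inequalities* (2026). arXiv:2612.24918.

Yashfe G (2025) On the recognition problem for limits of entropy functions. arXiv:2509.06302.

You ZR, Mo B, Zhou Y, Zhao J, Shen ZJM (2026) KKT Atlas: Learning low-dimensional local scenario models for contextual stochastic optimization. arXiv:2611.32071.

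# E-Companion

## EC.1. Proofs and Auxiliary Results

### EC.1.1. Reduction to a hitting problem

We use Hoffman's (1952) bound. For each matrix $M$ there is $C$ such that $\operatorname{dist}(y,\{y':My'\le b\})\le C\|[My-b]_+\|$ for all $y$ and all $b$ for which the set is nonempty.

**Lemma EC.1.** *The sets $E_J$, $\mathcal D$, and $\{z(P):P\text{ a distribution on }\Xi\}$ are computable finite unions of rational polytopes.*

*Proof.* For a face $F$ of $\mathcal Z$, let $N_F$ be the normal cone on its relative interior. Write $G_J=\operatorname{conv}\{g_i:i\in J\}$. Then $E_J$ is the union over $F$ of $\{z\in F:-\eta(z-z_0)\in G_J+N_F\}$.

For $\mathcal D$, choose a face $F$, a polytope $\mathcal X'$ on which all atoms are affine, and a nonempty set $J_l$ for each atom. The conditions

$$
x\in\mathcal X',\quad z\in F,\quad (z,\xi_l(x))\in C_i\ \ (i\in J_l),\quad
-\eta(z-z_0)\in\sum_lq_lG_{J_l}+N_F
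$$

define a rational polytope. The union over the finitely many choices is the graph of $z^\star$, and $\mathcal D$ is its projection.

For an arbitrary $P$, every subgradient of $\mathbb E_P[\ell(\cdot,\xi)]$ at $z\in\mathcal Z$ lies in the hull of the slopes $g_i$ with $z\in\operatorname{proj}_zC_i$. Together with (2), this shows that the third set is $\bigcup_J(E_J\cap\bigcap_{i\in J}\operatorname{proj}_zC_i)$. ∎

**Lemma EC.2 (Stability).** *Let $P$ and $P'$ put the same probabilities on atoms $\xi_k$ and $\xi_k'$, respectively, with at most $|I|$ atoms each. Then $\|z(P)-z(P')\|\le C\max_k\|\xi_k-\xi_k'\|$, where $C$ does not depend on the probabilities.*

*Proof.* Fix the probabilities $p_k$, and write $\zeta(\boldsymbol\xi)$ for the decision. It is continuous because $\mathcal Z$ is compact and the minimizer is unique.

At a given $\boldsymbol\xi$, impose the active constraints of $\mathcal Z$ as equalities, and equate the active pieces of each atom. This gives a system $Mz=M'\boldsymbol\xi+b$ from a finite list that does not depend on $p$. Near $\zeta(\boldsymbol\xi)$, its solutions are feasible. On them the objective equals $\frac\eta2\|z-y\|_2^2$ plus a constant, where $y=z_0-\eta^{-1}\sum_kp_kg_{i(k)}$ and $i(k)$ is an active piece of atom $k$. Hence

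$$
\zeta(\boldsymbol\xi)=y+M^+(M'\boldsymbol\xi+b-My),
$$

where $M^+$ is the pseudoinverse. Thus $\zeta$ is a continuous selection from finitely many affine maps. It is piecewise affine along each segment, with Lipschitz constant at most $\max\|M^+M'\|$. ∎

Let $K^{\rm hit}(\varepsilon)$ be the least size of a set serving $\mathcal D\times\{\varepsilon\}$.

**Lemma EC.3.** *For small $\varepsilon$, $K^{\rm dec}(C\varepsilon)\le K^{\rm hit}(\varepsilon)\le K^{\rm dec}(\varepsilon)$.*

*Proof.* The second inequality follows from (2). For the first, let $A$ serve $(z,\varepsilon)$ through $J$ and points $\xi_i$. Then $z$ is within $\varepsilon$ of one of the polytopes $E$ that make up $E_J$. The tuple $(z,(\xi_i))$ violates the linear system

$$
z'\in E,\qquad (z',\xi_i')\in C_i\quad(i\in J)
$$

by $O(\varepsilon)$. There are finitely many such systems, and an infeasible one stays infeasible under a small relaxation. So this system is feasible when $\varepsilon$ is small, and Hoffman's bound gives a solution within $O(\varepsilon)$.

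By (2), $z'$ is induced by some probabilities on the $\xi_i'$. Move each point of $A$ to a nearest point of $\Xi$, which moves each $\xi_i$ by at most $\varepsilon$. By Lemma EC.2, the same probabilities on the moved points induce a decision within $O(\varepsilon)$ of $z$. ∎

### EC.1.2. Counting within a scale class

**Lemma EC.4.** *A partition with properties (a) and (b) of Section 4.2 exists and is computable.*

*Proof.* The set $\widehat C_i=\{(z,\delta,\xi):\operatorname{dist}((z,\xi),C_i)\le\delta\le1\}$ is a rational polytope. In $(z,\delta)$-space, list

- the polytopes making up $\mathcal D\times[0,1]$,
- those making up each set $\{\operatorname{dist}(z,E_J)\le\delta\le1\}$, and
- the projections of all faces of all $\widehat C_i$.

Form the arrangement of their defining hyperplanes, and subdivide its cells in $\mathcal D\times[0,1]$ barycentrically. Each listed polytope either contains a given simplex or misses its relative interior. This proves (a).

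In (b), the inclusion $\supseteq$ follows from convexity. Conversely, let $\omega$ be in the relative interior of $\sigma$, and let $\xi$ be a vertex of $U_i(\omega)$. Let $F$ be the smallest face of $\widehat C_i$ containing $(\omega,\xi)$. The projection is injective on the affine hull of $F$, since otherwise $\xi$ would lie inside a segment of $U_i(\omega)$. The image of $F$ contains $\sigma$, and the inverse map is affine. Therefore $\xi=\sum_a\lambda_a\xi_a$ with $\xi_a\in U_i(v_a)$. Taking convex hulls proves (b). ∎

**Lemma EC.5.** *Uniformly over admissible $t$, the least size of a set serving $\omega(\lambda)$ for all $\lambda\in\Lambda(t)$ is $\asymp\min_{J\in\mathcal J_\sigma}\max_{i\in J}n_i(t)$.*

*Proof.* Fix $i$ with $U_i\ne\emptyset$ on $\sigma$. Abbreviate $Y=Y_i(t)$ and $Z=Z_i(t)$, and put $u(\lambda)=u_0+\sum_a\lambda_a(u_a-u_0)$. The root coordinate lies in $[\beta,1]$ throughout the class, so (b) gives

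$$
u(\lambda)+cZ\ \subset\ U_i(\omega(\lambda))\ \subset\ u(\lambda)+CZ. \tag{EC.1}
$$

The middle set contains a cube because $\delta>0$ there. Hence $\operatorname{vol}Z>0$.

For fixed $\rho>0$, take a maximal set $\{y_k\}\subset Y$ whose pairwise differences lie outside $\rho Z$. The sets $y_k+\frac\rho2Z$ are disjoint and lie in $(1+\rho)(Y+Z)$. The sets $y_k+\rho Z$ cover $Y$, so the sets $y_k+(1+\rho)Z$ cover $Y+Z$. Comparing volumes shows that there are $\asymp n_i(t)$ points $y_k$.

*Upper bound.* Take $\rho=c$. Since $u(\lambda)\in u(t)+Y$, the points $u(t)+y_k$ meet every $U_i(\omega(\lambda))$ by (EC.1). Do this for each $i$ in the best $J$.

*Lower bound.* Take $\rho=2C$, and write $y_k=\sum_a\mu^k_a(u_a-u_0)$ with $|\mu^k_a|\le t_a$. For a fixed $\xi$, let $\Lambda_\xi=\{\lambda\in\Lambda(t):\xi\in U_i(\omega(\lambda))\}$. The translates $\Lambda_\xi+\mu^k$ are disjoint. Indeed, $\lambda+\mu^k=\lambda'+\mu^l$ would give $y_k-y_l=u(\lambda')-u(\lambda)\in2CZ$. These translates lie in a box of volume $O(\operatorname{vol}\Lambda(t))$. Thus one point hits $U_i$ on at most a fraction $O(1/n_i(t))$ of the class.

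If $A$ serves the whole class, one set $J$ works on a fraction at least $2^{-|I|}$ of it. This $J$ belongs to $\mathcal J_\sigma$ by (a), and $|A|\ge c\,n_i(t)$ for every $i\in J$. ∎

### EC.1.3. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Formula (3) maximizes finitely many continuous piecewise linear functions with integer coefficients over cubes. Its value is rational and can be found by solving finitely many linear programs. Since the volume polynomials have nonnegative coefficients,

$$
n_i(t)\asymp\varepsilon^{-\nu_{\sigma,i}(\tau)}\quad\text{whenever }t_a\asymp\varepsilon^{\tau_a}\text{ for all }a, \tag{EC.2}
$$

uniformly in $\tau\in[0,1]^n$.

*Lower bound.* Choose $\sigma$ and $\tau$ attaining (3). The vector $t_a=\beta\varepsilon^{\tau_a}$ is admissible. All barycentric coordinates in its class are at least $\beta\varepsilon$, and some vertex has $\delta>0$. Hence $\delta\ge c\varepsilon$ throughout the class. A set serving $\mathcal D\times\{c\varepsilon\}$ therefore serves this class. Lemma EC.5 and (EC.2) give $K^{\rm hit}(c\varepsilon)\ge c\varepsilon^{-\alpha}$.

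*Upper bound.* Let $z\in\mathcal D$. Take the simplex whose relative interior contains $(z,\varepsilon)$, rooted at a largest barycentric coordinate. The other coordinates sum to at most $1-2\beta$. Replace each of them by its maximum with $\varepsilon$. This moves the point by $O(\varepsilon)$, so serving the new point also serves $(z,C\varepsilon)$.

Round the new coordinates down to powers $t_a$ of $1+\beta$. For small $\varepsilon$, the vector $t$ is admissible, and its class contains the new point. There are $O(\log^{d+1}(1/\varepsilon))$ such classes. Each needs $O(\varepsilon^{-\alpha})$ points by Lemma EC.5 and (EC.2). Lemma EC.3 and a constant rescaling of $\varepsilon$ now give (4). ∎

*Proof of Corollary 1.* The function $R_0(\cdot;x)$ is a maximum of affine functions whose slopes belong to a finite list independent of $x$. Its set of minimizers is thus described by linear inequalities with a fixed matrix. Hoffman's bound and Lipschitz continuity give $R_0(z;x)-R_0(z^\star(x);x)\asymp\|z-z^\star(x)\|$, uniformly over $x\in\mathcal X$ and $z\in\mathcal Z$. ∎

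### EC.1.4. Proof of Theorem 2

*Proof.* A singleton $\Xi$ gives $\alpha=0$. To obtain $k/q$ for positive integers $k,q$, let $z=(w,s)$ with $w=(w_1,\dots,w_q)\in([0,1]^k)^q$ and $s\in[0,1]$. A scenario consists of $a_0\in[0,1]^{kq}$ and $a_1,\dots,a_q\in[0,1]^k$. With $w_{q+1}:=0$, set

$$
m_j:=\|w_j-a_j\|-\mathbf 1^\top w_{j+1},\qquad
\ell:=3\|w-a_0\|_1+\sum_{j=1}^q\max\{s,m_j\}-\frac s2 .
$$

Take $\eta=1/4$, $z_0=0$, and $\mathcal X=[0,1]^{kq}$. Let $P_x$ be the point mass with $a_0=x$ and $a_j=x_j$.

*Step 1. Attainable decisions.* Fix $a_1,\dots,a_q$, and suppose that some $m_j\le0$ at $w$. The objective without its first term has a subgradient at $(w,0)$ whose $s$-component is at least $1/2$ and whose $w$-components lie in $[-3,3]$. Mixing over the vertices $a_0$ of the cube makes the first term affine, with any desired slope in $[-3,3]^{kq}$. Hence these $2^{kq}$ scenarios attain $(w,0)$. The same calculation, using the subdifferential of $3\|w-x\|_1$, gives $z^\star(x)=(x,0)$.

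Conversely, if $(w,s)\in\mathcal S(A)$ and $s<1$, some scenario in $A$ has $m_j\le s$ for some $j$. Otherwise the derivative in $s$ would be $-1/2+s/4<0$.

*Step 2. Lower bound.* Put $t_j=\varepsilon^{(j-1)/q}$, and draw $x$ uniformly from $\prod_{j\le q}[0,t_j]^k$. If an attainable decision is within $\varepsilon$ of $(x,0)$, Step 1 gives a scenario and an index $j$ with $\|x_j-a_j\|\le(2k+2)t_{j+1}$. For a fixed scenario this has probability $O(\varepsilon^{k/q})$. Hence $K^{\rm dec}(\varepsilon)\ge c\varepsilon^{-k/q}$.

*Step 3. Upper bound.* Let $\mathcal N$ be the union, over powers of two $h\in[\varepsilon/2,1]$, of the grids $h\mathbb Z^k\cap[0,\min\{1,2h\varepsilon^{-1/q}\}]^k$. Use all scenarios with $a_1=\dots=a_q\in\mathcal N$ and $a_0$ a vertex. There are $O(\varepsilon^{-k/q}\log(1/\varepsilon))$ of them.

Given $x$, now put $t_j=\max\{\|x_j\|,\varepsilon\}$ and $t_{q+1}=\varepsilon$. Some $j$ has $t_j/t_{j+1}\le\varepsilon^{-1/q}$, so some $a\in\mathcal N$ has $\|x_j-a\|\le t_{j+1}$. If $t_{j+1}>\varepsilon$, then $m_j\le0$ at $w=x$. Otherwise replace $x_j$ by $a$, which moves $x$ by at most $\varepsilon$ and again gives $m_j\le0$. Step 1 and Theorem 1 now yield $\alpha=k/q$. ∎

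### EC.1.5. Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* *Step 1. The instance.* Let the integer $M\ge1$ bound the absolute row sums of all $L_j$. Take $z=(w,s)\in[0,1]^n\times[0,1]^r$ and $z_0=0$, and write $s_0:=\max_{1\le j\le r}s_j$. A scenario is $(a_j,\rho_j)_{j=0}^r$, with $\|a_j\|\le M$ and $\rho_j\in[0,M]$. Define

$$
\ell(z,\xi):=\sum_{j=0}^r\big[\max\{s_j,\|L_jw-a_j\|\}-\rho_j\big]_+-\frac1{2r}\sum_{j=1}^rs_j .
$$

This function is jointly convex and piecewise linear. Compute a rational $\gamma\in(0,1/(2r)]$ such that $\max_{j\ge1}\|L_jw\|\ge2r\gamma\|w\|$ for all $w$, and set $\eta=\gamma/(2d)$. The regularizer is then $\gamma/2$-Lipschitz on $\mathcal Z$.

Let $\xi[j,a]$ be the scenario with $(a_j,\rho_j)=(a,0)$ and every other pair equal to $(0,M)$. Only bracket $j$ can be nonzero in this scenario. Let $P_x$ be the point mass at $\xi[0,x]$. Then

$$
R_0(z;x)=\max\{s_0,\|L_0w-x\|\}-\frac1{2r}\sum_{j=1}^rs_j\ \ge\ \tfrac12\max\{s_0,\|L_0w-x\|\}. \tag{EC.3}
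$$

The last $n-m$ coordinates of $w$ enter only the regularizer. It follows that $z^\star(x)=((x,0),0)$, which has the minimum risk $0$.

*Step 2. Upper bound.* Lift an optimal $G$ to $\widetilde G\subset\{0,\dots,N-1\}^n$. The entries of $L_j\widetilde G$ are at most $MN$ in absolute value, so $|L_j\widetilde G|\le C|L_jG|$. Use the scenarios $\xi[j,a]$ with $1\le j\le r$ and $a\in L_j\widetilde G/N$.

Given $x$, choose $\bar w\in\widetilde G/N$ with $\|L_0\bar w-x\|\le1/N$. Give probability $1/r$ to each $\xi[j,L_j\bar w]$. The expected loss vanishes at $(\bar w,0)$ and is at least

$$
\frac1{2r}\sum_{j=1}^r\max\{s_j,\|L_j(w-\bar w)\|\}\ \ge\ \gamma\|(w-\bar w,s)\|.
$$

The regularized decision is therefore $(\bar w,0)$, and its risk is at most $1/N$.

*Step 3. Lower bound.* Let $A$ achieve risk $1/N$. For each $x\in\{0,\dots,N-1\}^m/N$, (EC.3) gives $(w,s)\in\mathcal S(A)$ with $s_0\le2/N$ and $\|L_0w-x\|\le2/N$. Call $x$ exceptional if some scenario has $\|L_0w-a_0\|\le2/N$. There are at most $9^m|A|$ exceptional points.

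Let $x$ be nonexceptional, and fix $j\ge1$. Suppose that every scenario has $\|L_jw-a_j\|>2/N$. A small increase in $s_j$ is then feasible and leaves every bracket unchanged. It changes the objective at rate $-1/(2r)+\eta s_j<0$, contradicting optimality. So some scenario has $\|L_jw-a_j\|\le2/N$.

For each $x$, choose $y(x)\in\mathbb Z^n$ with $L_0y(x)=Nx$ and $\|y(x)-Nw\|\le2$. For nonexceptional $x$, the vector $L_jy(x)$ is within $2M+2$ of $Na_j$ for some scenario. Thus each $L_j$ takes $O(|A|)$ values on all the points $y(x)$. Reducing modulo $N$ gives $F_L(N)\le C|A|$. ∎

*Average risk.* Suppose that the mean risk under a uniform context is at most $1/N$. By Markov's inequality and rounding, at least half of the grid points admit risk $3/N$. For large $N$, Step 3 then gives a set $G$ with $|L_0G|\ge N^m/2$ and $|L_jG|=O(|A|)$. With positive probability, the union of $O(\log N)$ random translates of $G$ projects onto $\mathbb Z_N^m$. Hence $F_L(N)\le C|A|\log N$.

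*Proof of Corollary 2.* Take $L_0(x,y)=x$ and $L_j(x,y)=y+(j-1)x$ for $1\le j\le k$. Reduction modulo $N$ gives $F_L(N)\le F_k(N)$. Conversely, lift $G$ with $1\le x\le N$ and $0\le y<N$. The resulting progressions lie in $[0,kN)$ and occupy at most $kF_L(N)$ residue classes. Hence $F_k(N)\le k^2F_L(N)$. Apply Theorem 3. ∎

### EC.1.6. Encoding ring equations

Consider noncommuting unknowns $X_1,\dots,X_p$, with $X_1=1$, and finitely many equations

$$
e:\qquad X_iX_j=\sum_kc_kX_k,\qquad c_k\in\mathbb Z, \tag{EC.4}
$$

where $i,j,c$ depend on $e$. We associate a system $L$ in the variables $(u,v)\in\mathbb Z^p\times\mathbb Z^p$. After reordering coordinates, its projection is $L_0=(u_1,v_1)$. Its other maps are $u$, $v$, $u+v$, and, for each equation,

$$
L_e:=\varphi_e(u)+\psi_e(v),\qquad
\varphi_e(u):=\Big(u_j,\sum_kc_ku_k\Big),\qquad
\psi_e(v):=(v_1,v_i).
$$

A feasible $G$ has at least $N^2$ pairs $(u,v)$, so $F_L(N)\ge N$.

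**Lemma EC.6 (Approximate solutions give small images).** *Suppose that for every $\theta>0$ there are $D\ge1$ and rational $D\times D$ matrices $X_1=\mathrm{Id},X_2,\dots,X_p$ for which every defect $\Delta_e=\sum_kc_kX_k-X_iX_j$ has rank at most $\theta D$. Then $F_L(N)=N^{1+o(1)}$.*

*Proof.* Fix $\theta$ and the matrices; constants may depend on them. Put $Q=\lceil N^{1/D}\rceil$. The homomorphism $\iota(y)=\sum_ly_lQ^{l-1}\bmod N$ maps $\mathcal B=\{0,\dots,Q-1\}^D$ onto $\mathbb Z_N$, and $|\mathcal B|=O(N)$. Let $G$ consist of the points

$$
u_k=\iota(\lfloor X_ky\rfloor),\qquad v_k=\iota(\lfloor X_ky'\rfloor),\qquad y,y'\in\mathcal B,
$$

with rounding taken coordinatewise. Then $L_0(G)=\mathbb Z_N^2$.

The vectors $u$, $v$, and $u+v$ are determined up to $O(1)$ possibilities by $y$, $y'$, and $y+y'$, respectively. Each therefore takes $O(N)$ values.

For an equation $e$, put $y''=y'+X_jy$. Since

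$$
X_iy'+\sum_kc_kX_ky=X_iy''+\Delta_ey,
$$

the value of $L_e$ is determined up to $O(1)$ possibilities by $(y'',\Delta_ey)$. Both vectors have bounded denominators and entries of size $O(Q)$. They take $O(Q^D)$ and $O(Q^{\theta D})$ values, respectively. Hence $F_L(N)=O(N^{1+\theta})$ for every $\theta>0$. ∎

For the other direction we use three standard facts about finite nonempty subsets of an abelian group (Tao and Vu 2006, Sections 2.4, 2.5, and 6.5). Here $kU$ denotes the $k$-fold sumset.

- *Balog–Szemerédi–Gowers.* Let $K\ge2$ and $G\subset U\times V$. Suppose that $|G|\ge|U||V|/K$ and $|\{u+v:(u,v)\in G\}|\le K\sqrt{|U||V|}$. Then there are $U'\subset U$ and $V'\subset V$, each of density at least $K^{-C}$, with $|U'+V'|\le K^C\sqrt{|U||V|}$. The constant $C$ is absolute.
- *Plünnecke–Ruzsa.* If $|U'+V'|\le K|V'|$, then $|kU'-lU'|\le K^{k+l}|V'|$.
- *Ruzsa covering.* If $|(y+W)\cap S|\ge h>0$ for every $y\in Y$, then at most $|S|/h$ translates of $W-W$ cover $Y$. To see this, take a maximal disjoint family of sets $y+W$. In particular, $|Y+W|/|W|$ translates suffice.

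**Lemma EC.7 (Small images give a solution).** *If $F_L(N)=N^{1+o(1)}$ along some sequence $N\to\infty$, then (EC.4) has a solution in the endomorphism ring of a nonzero abelian group.*

*Proof.* All sets below depend on $N$ in this sequence. Write $Y\preceq Y'$ if $N^{o(1)}$ translates of $Y'$ cover $Y$. This relation is transitive and is preserved by sums and homomorphisms.

Choose an optimal $G$ with exactly one point above each $(u_1,v_1)$. Let $U$, $V$, and $S$ be its images under $u$, $v$, and $u+v$. Each has size $N^{1+o(1)}$, while $|G|=N^2$.

*Step 1. Find an approximate subgroup.* Delete each $u$ with fewer than $N^2/(2|U|)$ partners in $G$. At least half of the pairs remain, and so do $N^{1-o(1)}$ values of $u$. Apply Balog–Szemerédi–Gowers to what remains, followed by Plünnecke–Ruzsa. We obtain a set $U'$ of $N^{1-o(1)}$ surviving values such that $|kU'-lU'|\le N^{1+o(1)}$ for all fixed $k,l$. Put $H=U'-U'$. Covering gives $H+H\preceq H$.

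The set $G_1=G\cap(U'\times V)$ has size $N^{2-o(1)}$. Delete each $v$ with fewer than $|G_1|/(2|V|)$ partners in $G_1$. This leaves a set $G_2$ of $N^{2-o(1)}$ pairs, whose $v$-projection we call $V_2$. For each $v\in V_2$ we have $|(v+U')\cap S|\ge N^{1-o(1)}$. Covering gives $V_2\preceq H$.

*Step 2. Show that $H$ is nearly a graph.* Let $\pi$ be the first coordinate on $\mathbb Z_N^p$. The pairs in $G_1$ have distinct values of $(u_1,v_1)$, so $|\pi(U')|\ge N^{1-o(1)}$. Covering gives

$$
\mathbb Z_N\preceq\pi(H). \tag{EC.5}
$$

Also, $|2H\cap\ker\pi|\,|\pi(U')|\le|2H+U'|\le N^{1+o(1)}$. Since $H-H=2H$, every fiber of $\pi$ contains at most $N^{o(1)}$ points of any translate of $H$.

*Step 3. Use the equations.* Fix $e$. Some value $y$ of $L_e$ is taken by at least $N^{1-o(1)}$ pairs of $G_2$. For these pairs $v_1=y_1-u_j$, so $u$ determines $(u_1,v_1)$ and hence the pair. Their values of $u$ thus form a set $W\subset U'$ of size $N^{1-o(1)}$ with $\varphi_e(W)\subset y-\psi_e(V_2)$. Covering gives $H\preceq W-W$, and therefore

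$$
\varphi_e(H)\preceq\varphi_e(W-W)\subset\psi_e(V_2-V_2)\preceq\psi_e(H). \tag{EC.6}
$$

*Step 4. Build the abelian group.* Let $\mathcal F$ be the group of sequences of functions $\mathbb Z_N\to\mathbb Z_N$ under pointwise addition. Let $\mathcal F_0$ be the subgroup of sequences whose images have size $N^{o(1)}$. The quotient $\mathcal M=\mathcal F/\mathcal F_0$ is nonzero, because the sequence of identity maps is not in $\mathcal F_0$.

View $f=(f_1,\dots,f_p)\in\mathcal F^p$ as a sequence of maps into $\mathbb Z_N^p$. The set $\mathcal T=\{f:\operatorname{im}f\preceq H\}$ is a subgroup, since $H=-H$ and $H+H\preceq H$. By (EC.5), every element of $\mathcal F$ is the first component of some $f\in\mathcal T$. If $f\in\mathcal T$ and $f_1\in\mathcal F_0$, the fiber bound in Step 2 puts every $f_k$ in $\mathcal F_0$. Thus

$$
X_k[f_1]:=[f_k]\qquad(f\in\mathcal T)
$$

defines endomorphisms of $\mathcal M$, and $X_1$ is the identity.

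Finally, let $f\in\mathcal T$. By (EC.6), we can write $\varphi_e\circ f=\psi_e\circ f'+f''$, where $f'$ takes values in $H$ and $f''$ takes $N^{o(1)}$ values. The two coordinates of this identity give $[f_j]=[f_1']$ and $\sum_kc_k[f_k]=[f_i']$. Hence

$$
\sum_kc_kX_k[f_1]=X_i[f_1']=X_iX_j[f_1],
$$

which is equation $e$. ∎

### EC.1.7. Proof of Theorem 4

*Proof.* Kharlampovich (1981) constructs a finitely presented solvable group $\Gamma$ with undecidable word problem. Choose a finite presentation whose generators are closed under inversion and whose relators include the words $gg^{-1}$.

Given a word $\mathsf w$, introduce an unknown $Y_g$ for each generator and four more unknowns $Z_1,\dots,Z_4$. Impose

$$
\mathsf r(Y)=1\ \text{ for each relator }\mathsf r,\qquad
Z_1(\mathsf w(Y)-1)Z_2+Z_3(\mathsf w(Y)-1)Z_4=1. \tag{EC.7}
$$

Naming each partial product by a new unknown puts these equations in the form (EC.4). A linear equation $\sum_kc_kX_k=1$ is the case $i=j=1$. Let $L$ be the resulting system.

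*Case 1: $\mathsf w=1$ in $\Gamma$.* In any ring solution, the $Y_g$ are units that define a representation of $\Gamma$. Thus $\mathsf w(Y)=1$, and (EC.7) forces $0=1$. By Lemma EC.7, $\liminf_N\log F_L(N)/\log N>1$.

*Case 2: $\mathsf w\ne1$ in $\Gamma$.* Solvable groups are amenable. Hence there is a sequence of finite nonempty sets $\Phi\subset\Gamma$ with $|g\Phi\setminus\Phi|=o(|\Phi|)$ for every fixed $g\in\Gamma$. On $\mathbb Q^\Phi$, let $Y_g$ send the basis vector $e_y$ to $e_{gy}$ if $gy\in\Phi$, and to $0$ otherwise. Each relator fixes all but $o(|\Phi|)$ basis vectors, so $\mathsf r(Y)-\mathrm{Id}$ has rank $o(|\Phi|)$.

The matrix $\mathsf w(Y)$ is a partial permutation matrix with zero diagonal. Its fixed space is spanned by the indicators of its cycles, and there are at most $|\Phi|/2$ cycles. Thus $\mathsf w(Y)-\mathrm{Id}$ has rank at least $\lceil|\Phi|/2\rceil$. Every rational matrix of rank at most $\lceil|\Phi|/2\rceil$ can therefore be written as $Z(\mathsf w(Y)-\mathrm{Id})Z'$ with rational $Z,Z'$. The identity is a sum of two such matrices, so the last equation of (EC.7) can be met exactly. Give the auxiliary unknowns their defining values. Lemma EC.6 yields $F_L(N)=N^{1+o(1)}$.

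Apply Theorem 3 to $L$, for which $m=2$. Since $K^{\rm risk}$ is monotone in $\varepsilon$, the resulting instance satisfies (i) when $\mathsf w\ne1$ and (ii) when $\mathsf w=1$. The instance is computable from $\mathsf w$. An algorithm distinguishing the two cases would therefore solve the word problem in $\Gamma$. ∎
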